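# Selection Bias, the Vacuum and Bell's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vacuum of a relativistic quantum field is entangled between any two regions of space–time, but it has been an open question whether it violates any Bell inequality between small regions that are far apart. This paper proves that it does. Under the standard axioms, every state of bounded energy violates a Bell inequality with binary outcomes between any two spacelike separated open regions. One copy of the state is used, with no preliminary filtering and no fair-sampling assumption. The number of settings depends on the regions.

The inequality is a bound on the correlation which selection can induce between independent coin tosses. Its violation follows from a quantitative Reeh–Schlieder theorem. The same argument shows that no fixed number of communicated bits can reproduce the correlations, and that they are genuinely multipartite for any number of regions.

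The result holds for every state in which $\exp(H^\sigma)$ has finite expectation for some $\sigma>1$, where $H$ is the energy. For the free field it fails for every $\sigma<1$.

## 1. Introduction

Bell's (1964) theorem concerns specially prepared states. A source must deliver suitably entangled systems to two separated laboratories. Gill (2003; 2014, Section 6) observed that quantum theory might conceivably forbid such a delivery, and called this possibility Bell's fifth position. Experiments have since ruled it out (Hensen et al., 2015). I will show that in relativistic quantum theory the opposite extreme holds. With bounded energy it is impossible to prepare two laboratories so that their correlations *do* have a local hidden variable model. Leaving both laboratories empty does not help.

The question whether the vacuum violates Bell inequalities goes back to the 1980s. Summers and Werner (1987) proved maximal violation of the Clauser–Horne–Shimony–Holt (CHSH) inequality between certain regions which touch. They also showed that, given a mass gap, any violation decays exponentially with the separation (see Summers and Werner, 1995). For arbitrary spacelike separated regions, Halvorson and Clifton (2000) found a dense open set of violating states, and proved that vector states of bounded energy are entangled. They left open whether the vacuum itself gives a violation. Verch's version of the question is Problem 12 in the collection of Krüger and Werner (2005).

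The strongest results in this direction involve an extra stage. Landau (1987) obtained the violation of a conditional inequality. Reznik, Retzker and Silman (2005) obtained a violation for the free field after local filtering, and Verch and Werner (2005) proved that the vacuum is distillable at any distance. None of this decides whether the state itself has a local model, since there are entangled states which have one and yet violate CHSH after filtering (Werner, 1989; Popescu, 1995; Hirsch et al., 2013).

Theorem 2 below decides the matter: there is no local model, however small and distant the regions. The earlier questions were phrased with CHSH in mind, and I prove nothing about CHSH or any other inequality fixed in advance. I use a single family of inequalities, and the member needed depends on the regions.

The proof treats the problem as an extreme case of the detection loophole. By the theorem of Reeh and Schlieder (1961), an operation inside one laboratory can imitate an operation anywhere else, if we accept a very small probability of success. Keeping only the successes introduces selection bias. However, the bias available to a classical model grows only with the logarithm of the inverse success probability. We will arrange for the quantum correlation to grow faster.

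That high-dimensional entanglement tolerates exponentially low detection rates was discovered by Massar (2002). The connection with communication complexity was developed further by Buhrman et al. (2003) and Laplante et al. (2018). The closest use of this idea known to me is the recent preprint *All Distillable States are Multi-Copy Bell Nonlocal* (2026). That result needs many independent copies of a state. Two fixed laboratories share just one copy of the vacuum, and the work here lies in extracting enough dimensions from that copy at a controlled cost.

## 2. A Bell Inequality

There are $p\ge2$ parties. On a first reading one may take $p=2$. In each run, party $t$ tosses $n$ fair coins and uses the result $u^t\in\{-1,1\}^n$ as a setting. The outcome is either a click or no click. Put $C=1$ if all parties click and $C=0$ otherwise, and define

$$
S=\sum_{i=1}^n u^1_i u^2_i\cdots u^p_i .
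$$

The statistic $S$ depends on the coins alone and has mean zero. We ask how far its mean can be moved by selecting the runs with $C=1$.

Following Gill (2014), picture local realism as a spreadsheet with one row per run. A row lists the outcome of each party under each of that party's settings, and it is independent of the coins of that run.

We can afford a more generous notion. In a *row with leak $\ell$*, the parties are divided into two nonempty camps, and each camp pools its settings. The camps then run a deterministic communication protocol with at most $2^\ell$ possible transcripts. Each outcome is a function of the transcript and of the settings in its own camp. Mixtures of rows with leak $0$ include all local hidden variable models, and also the hybrid models of Svetlichny (1987).

**Fact 1.** *If $V$ is uniform on $\{-1,1\}^n$ and $F$ is an event of positive probability, then*
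$$|\mathbb E(V\mid F)|^2\le2\log(1/\Pr F).$$

*Proof.* Put $v=\mathbb E(V\mid F)$. By Jensen's inequality,
$$
e^{|v|^2}\le\mathbb E(e^{v\cdot V}\mid F)\le\frac{\prod_i\cosh v_i}{\Pr F}\le\frac{e^{|v|^2/2}}{\Pr F}.\qquad\square
$$

This is the well-known level-one inequality (Talagrand, 1996; O'Donnell, 2014). Inequalities of this kind have been applied to communication protocols by, among others, Girish, Raz and Tal (2022).

**Fact 2.** *For any mixture of rows with leak $\ell$, if $\gamma=\Pr(C=1)>0$, then*

$$
\mathbb E(S\mid C=1)\le\log(1/\gamma)+\ell\log2. \tag{1}
$$

*Proof.* First take a single row. Let $V_i$ and $W_i$ be the products of the $i$th coins over the first and second camp. Then $V$ and $W$ are independent and uniform, and $S=V\cdot W$.

The settings which lead to a given transcript form a product set. Hence $\{C=1\}$ is a disjoint union of at most $2^\ell$ nonempty events $F_h\cap F'_h$, where $F_h$ depends on the coins of the first camp and $F'_h$ on those of the second. Call their probabilities $\gamma_h$. By Fact 1 and $v\cdot w\le(|v|^2+|w|^2)/2$,
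$$
\mathbb E(S\mid F_h\cap F_h')=\mathbb E(V\mid F_h)\cdot\mathbb E(W\mid F_h')\le\log(1/\gamma_h).
$$
Therefore $\mathbb E(SC)\le\sum_h\gamma_h\log(1/\gamma_h)\le\gamma\log(2^\ell/\gamma)$. The last expression is concave in $\gamma$, so the bound passes to mixtures. $\square$

Maximising $\gamma\log(2^\ell/\gamma)-L\gamma$ over $\gamma$ gives, for every real $L$,

$$
\mathbb E\bigl((S-L)C\bigr)\le2^\ell e^{-L-1}. \tag{2}
$$

This is an ordinary Bell inequality: it is linear in the probabilities, and the average is over all runs. It has the following finite sample form.

**Theorem 1.** *Suppose that in each of $N$ runs a row with leak $\ell$ is chosen, possibly depending on all earlier runs, and that fresh fair coins are then tossed. For $0\le L\le n$ and $\eta\ge0$,*

$$
\Pr\Bigl(\frac1N\sum_{j=1}^N(S_j-L)C_j\ge2^\ell e^{-L-1}+\eta\Bigr)\le e^{-N\eta^2/(2n^2)}. \tag{3}
$$

*Proof.* Each summand lies in $[-n-L,\,n-L]$, an interval of length $2n$. Its conditional mean given the past is bounded by (2). Apply the martingale form of Hoeffding's (1963) inequality, as in Gill (2003). $\square$

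## 3. Bell's Theorem Without a Source

Space–time is Minkowski space $\mathbb R^{1+s}$ with $s\ge1$. A quantum field theory assigns to each open region $O$ a von Neumann algebra $\mathcal A(O)$ on a Hilbert space $\mathcal H$ of dimension greater than one. This algebra contains the observables of $O$. Balls and the length $|y|$ refer to the Euclidean metric of a fixed frame, while $q\cdot y$ is the Minkowski product. I assume the usual axioms for a vacuum representation (Haag, 1996).

1. *Locality.* Larger regions have larger algebras, and the algebras of spacelike separated regions commute.
2. *Covariance.* There is a strongly continuous unitary representation $U(y)=e^{iP\cdot y}$ of the translations, with $U(y)\mathcal A(O)U(-y)=\mathcal A(O+y)$.
3. *Positive energy.* The joint spectrum of $P=(H,\mathbf P)$ lies in the closed forward light cone. There is an invariant unit vector $\Omega$, the vacuum, unique up to a phase.
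4. *Irreducibility and weak additivity.* For every ball $O$, only scalars commute with all the algebras $\mathcal A(O+y)$.

No mass gap, particle interpretation or field equation is assumed.

A binary measurement in $O$ is described by an *effect*, an operator $A\in\mathcal A(O)$ with $0\le A\le1$. If party $t$ uses the effect $A_t(u)$ at setting $u$, and the state is the density operator $\rho$, then
$$
\Pr(C=1\mid u^1,\dots,u^p)=\operatorname{Tr}\rho\,A_1(u^1)\cdots A_p(u^p).
$$

**Theorem 2.** *Let $O_1,\dots,O_p$ be nonempty, open and mutually spacelike separated, and let $0<\varepsilon<1/2$. Suppose that*

$$
\operatorname{Tr}\rho\exp(H^\sigma)<\infty\quad\text{for some }\sigma>1. \tag{4}
$$

*Then there is a $c>0$ such that, for all sufficiently large $n$, there are effects $A_t(u)\in\mathcal A(O_t)$, $u\in\{-1,1\}^n$, with*

$$
\mathbb E(S\mid C=1)\ge c\sqrt n\qquad\text{and}\qquad\Pr(C=1)\ge\exp(-n^\varepsilon). \tag{5}
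$$

*If each region contains a ball of a fixed radius centred within distance $d\ge1$ of the origin, it suffices that $n\ge Kd^K$, with $c$ and $K$ independent of $d$.*

For any fixed $\ell$, (5) contradicts (1) when $n$ is large. So the state has no local model, it has no hybrid model in Svetlichny's sense, and no bounded amount of communication between two camps can repair this. Condition (4) holds for the vacuum and for every state of bounded energy, pure or mixed.

Here is the idea for two parties. If the probability that both click were proportional to $(1+S/\sqrt n)^2$, we would have $\mathbb E(S\mid C=1)=\sqrt n$. To get something similar, Alice creates a superposition of $n+1$ patterns of excitations, with signs given by her coins. Bob annihilates a superposition of the same patterns, with signs given by his. Only matching patterns contribute, so the amplitude involves the products of their coins.

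Each pattern consists of $k$ excitations in a ball of radius $R$. The number of distinguishable patterns is a power of $R$ whose exponent grows with $k$. We will find that imitating these operations from inside the laboratories succeeds with probability at least $\exp(-R^{a})$ for large $R$, where $a$ *does not depend on $k$*. Taking $k$ large then gives (5).

## 4. An Ideal Experiment

In this section the parties may operate anywhere in space. Fix $\nu\in(1,\sigma)$, and fix $r>0$ such that each $O_t$ contains an open ball of radius $2r$. The letter $K$ denotes a positive constant which may change from line to line. It may depend on the theory, the state and the fixed parameters, including $k$ and $m$ below. It never depends on $n$, $R$, $M$, $d$ or the positions of operators.

Choose a unit vector $\Psi\in\mathcal H\otimes\ell^2$ with $\operatorname{Tr}\rho X=\langle\Psi,X\Psi\rangle$ for all bounded $X$. Operators always act on the first factor, and inner products are linear in the second argument. Let $\Pi_E$ be the spectral projection of $H$ for $[0,E)$, which is zero for $E\le0$. Define
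$$
\|\Phi\|_*=\sup_{E\ge0}\,\exp(E^\nu)\,\|(1-\Pi_E)\Phi\|.
$$
Note that $\|\Phi\|\le\|\Phi\|_*$. For an operator $X$, write $X(y)=U(y)XU(-y)$.

We first construct an operator which lowers the energy, as in the theory of counters of Araki and Haag (1967). The algebra of the ball of radius $r$ about the origin contains a self-adjoint $Q$ with $\|Q\|\le1$ and $Q\Omega\notin\mathbb C\Omega$. Otherwise the projection onto $\Omega$ would contradict Axiom 4. By Axiom 3, the support of the spectral measure of $Q\Omega$ contains a point $q_*$ of strictly positive energy.

Let $g$ be a product of shifted and rescaled copies of the bump function $\exp(-1/(1-t^2))$, $|t|<1$, one for each coordinate. Arrange that $g(q_*)>0$ and that the compact support of $g$ lies in a slab $\delta<q^0<\Delta$ with $\delta>0$. Define $f$ by $g(q)=\int f(y)e^{iq\cdot y}dy$, and multiply $g$ by a positive constant so that $\int|f|\le1$. The bump is of Gevrey class 2, so by the Paley–Wiener estimate for that class $f$ is entire and

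$$
|f(y+iy')|\le K\exp\bigl(K|y'|-|y|^{1/2}/K\bigr). \tag{6}
$$

The entire extension of $\bar f$ obeys the same bound. Define $b$ by
$$
b^*=\int f(y)Q(y)\,dy .
$$
Then $\|b\|\le1$ and $\mu:=\|b^*\Omega\|^2=\|g(P)Q\Omega\|^2>0$. The energy–momentum transfer of $b^*$ lies in the support of $g$, so

$$
b\,\Pi_E=\Pi_{E-\delta}\,b\,\Pi_E,\qquad b^*\Pi_E=\Pi_{E+\Delta}\,b^*\Pi_E. \tag{7}
$$

The same holds for all translates of $b$.

In the rest of this section, $x$ is a purely spatial translation and $b^\#$ stands for either $b$ or $b^*$. By locality, $Q(x+y)$ commutes with $Q(y')$ when $|y|+|y'|+2r<|x|/2$. With (6) this gives, for all four choices of the two operators,

$$
\|[b^\#(x),b^\#]\|\le K\exp(-|x|^{1/2}/K). \tag{8}
$$

In the same way, $\|[b^\#(x),X]\|\to0$ as $|x|\to\infty$ for every $X$ in the algebra of a bounded region.

Call a product $T=b^\#(x_1)\cdots b^\#(x_m)$ a *word of length $m$*. Words have norm at most $1$. By (7), (4) and Markov's inequality, for $E\ge m\Delta$,
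$$
\|(1-\Pi_E)T\Psi\|\le\|(1-\Pi_{E-m\Delta})\Psi\|\le K\exp\bigl(-(E-m\Delta)^\sigma/2\bigr).
$$
Since $\nu<\sigma$, it follows that

$$
\|T\Psi\|_*\le K, \tag{9}
$$

uniformly over all words of a given length.

The next fact says that a state of limited energy contains only a limited number of excitations. Both the statement and the proof are due to Buchholz (1990). Put $J=\int_{\mathbb R^s}\|[b,b^*(x)]\|\,dx$, which is finite by (8).

**Fact 3.** *If $\Phi=\Pi_{j\delta}\Phi$ for an integer $j\ge0$, then $\int_{\mathbb R^s}\|b(x)\Phi\|^2dx\le jJ\|\Phi\|^2$.*

*Proof.* Use induction on $j$. For $j=0$ we have $\Phi=0$. Let $j\ge1$ and $\|\Phi\|=1$, and take all integrals over one bounded set. Put $G=\int b^*(x)b(x)\,dx$ and $I=\langle\Phi,G\Phi\rangle$. Then
$$
\begin{aligned}
I^2\le\|G\Phi\|^2={}&\iint\langle b(x')b(x)\Phi,\;b(x)b(x')\Phi\rangle\,dx\,dx'\\
&+\iint\langle b(x)\Phi,\;[b(x),b^*(x')]\,b(x')\Phi\rangle\,dx\,dx'.
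\end{aligned}
$$
Use $\|\phi\|\|\psi\|\le(\|\phi\|^2+\|\psi\|^2)/2$ in both terms. The modulus of the first is at most $\iint\|b(x')b(x)\Phi\|^2dx\,dx'$, which is at most $(j-1)JI$ by (7) and induction. The modulus of the second is at most $JI$. Hence $I\le jJ$. Now let the bounded set increase to $\mathbb R^s$. $\square$

The patterns will be chosen at random. Let $X_1,\dots,X_k$ be independent and uniform in the spatial ball of radius $R\ge1$ about the origin, and put
$$
B=b(X_1)\cdots b(X_k).
$$
This operator nearly annihilates any fixed vector with good energy tails. It does not annihilate $B^*\Psi$, which depends on the same random positions.

**Fact 4.** *For every fixed vector $\Phi$,*

$$
\mathbb E\|B\Phi\|\le KR^{-k/2}\|\Phi\|_*. \tag{10}
$$

*Moreover, $\liminf_{R\to\infty}\mathbb E\langle\Psi,BB^*\Psi\rangle\ge\mu^k$.*

*Proof.* Write $\Phi=\sum_{j\ge1}\Phi_j$ with $\Phi_j=(\Pi_{j\delta}-\Pi_{(j-1)\delta})\Phi$. Applying Fact 3 $k$ times gives
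$$\mathbb E\|B\Phi_j\|^2\le KR^{-sk}(jJ)^k\|\Phi_j\|^2.$$
Also $\|\Phi_j\|\le\exp(-((j-1)\delta)^\nu)\|\Phi\|_*$. Taking square roots and summing over $j$ proves (10).

For the second claim, rearrange $BB^*$ into $\prod_{j=1}^k(bb^*)(X_j)$. This takes a bounded number of interchanges of factors with different indices. By (8), each interchange makes an error of expected norm at most $KR^{-s}$. By independence, the rearranged product has expectation $G_R^k$, where $G_R=\mathbb E\,(bb^*)(X_1)\ge0$. Jensen's inequality gives $\langle\Psi,G_R^k\Psi\rangle\ge\langle\Psi,G_R\Psi\rangle^k$.

It remains to show that $\langle\Psi,G_R\Psi\rangle\to\mu$. Any weak limit point of $(bb^*)(x)$ as $|x|\to\infty$ commutes with the algebras of all bounded regions, so it is a scalar by Axiom 4. Its vacuum expectation shows that the scalar is $\mu$. As the operators are uniformly bounded, $\langle\Psi,(bb^*)(x)\Psi\rangle\to\mu$, and the averages have the same limit. $\square$

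Now let $B_0,\dots,B_n$ be independent copies of $B$. The first party creates a pattern, the last annihilates one, and any parties in between check for one:
$$
T^1_i=B_i^*,\qquad T^t_i=B_i^*B_i\quad(1<t<p),\qquad T^p_i=B_i .
$$
For $\mathbf i=(i_1,\dots,i_p)\in\{0,\dots,n\}^p$ put
$$
\xi(\mathbf i)=T^p_{i_p}\cdots T^1_{i_1}\Psi,\qquad\xi_i=\xi(i,\dots,i)=(B_iB_i^*)^{p-1}\Psi .
$$
All these vectors have norm at most $1$.

**Fact 5.** *Fix $\beta>0$ and an integer $k\ge2(p+4)/\beta$, and let $R=n^\beta$. There is a $c_0>0$ such that, for all large $n$, some choice of the positions gives*

$$
Y:=\frac1n\sum_{i=1}^n\operatorname{Re}\langle\xi_0,\xi_i\rangle\ge c_0,
\qquad
\sum_{\mathbf i\text{ not constant}}\|\xi(\mathbf i)\|\le n^{-3}. \tag{11}
$$

*Proof.* Put $c_0=\frac12(\mu^k/2)^{2(p-1)}$. By Jensen's inequality and Fact 4, for large $n$,
$$
\|\mathbb E\xi_0\|\ge\mathbb E\langle\Psi,(BB^*)^{p-1}\Psi\rangle\ge(\mu^k/2)^{p-1}.
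$$
The $\xi_i$ are independent and identically distributed, so $\mathbb EY=\|\mathbb E\xi_0\|^2\ge2c_0$. Since $Y\le1$, we get $\Pr(Y\ge c_0)\ge c_0$.

If $\mathbf i$ is not constant, let $t$ be the first index with $i_t\ne i_1$. Then $\|\xi(\mathbf i)\|\le\|B_{i_t}\Phi\|$, where $\Phi=T^{t-1}_{i_1}\cdots T^1_{i_1}\Psi$ is independent of $B_{i_t}$. By (9) and (10), $\mathbb E\|\xi(\mathbf i)\|\le KR^{-k/2}\le Kn^{-p-4}$. There are at most $(n+1)^p$ such terms, so the second condition in (11) fails with probability at most $K/n$. For large $n$, both conditions hold together with positive probability. $\square$

## 5. Moving Into the Laboratories

The Reeh–Schlieder theorem allows us to imitate a word by an operator belonging to one laboratory. We need to know how large that operator must be. The following estimate is proved in the Appendix.

**Theorem 3.** *Put $\kappa=8\nu/(\nu-1)$. For every $m$ there is an $M_0$ such that the following holds for all $M\ge M_0$. Let $O$ be an open ball of radius $2r$ centred within distance $M$ of the origin. Let $T$ be a word of length $m$ with all positions $|x_j|\le M$. Then for every $\Phi\in\mathcal H\otimes\ell^2$ with $\|\Phi\|_*<\infty$ there is an $\alpha\in\mathcal A(O)$ such that*

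$$
\|\alpha\|\le\exp(M^\kappa),\qquad\|(\alpha-T)\Phi\|\le e^{-M}\|\Phi\|_*. \tag{12}
$$

The essential point is that the length of the word affects $M_0$ but not $\kappa$.

*Proof of Theorem 2.* Choose the parameters in this order:
$$
\beta=\frac{\varepsilon}{2(\kappa+1)^p},\qquad k=\Bigl\lceil\frac{2(p+4)}{\beta}\Bigr\rceil,\qquad R=n^\beta,\qquad M_t=R^{(\kappa+1)^{p-t}}.
$$
Thus $M_p=R$, $M_t=M_{t+1}^{\kappa+1}$ for $t<p$, and $M_t^\kappa\le n^{\varepsilon/2}$ for all $t$. Take $n$ so large that $R\ge2p$, that $R$ exceeds $M_0$ for words of lengths $k$ and $2k$, and that $R\ge d$. Here $d$ bounds the distance from the origin to the centres of the balls in the $O_t$. This is the only use of $d$, which accounts for the last sentence of the theorem. Fix positions satisfying (11).

For each $t$, form the direct sum of the vectors $T^{t-1}_{i_{t-1}}\cdots T^1_{i_1}\Psi$ over all $i_1,\dots,i_{t-1}$. For $t=1$ this is just $\Psi$. The direct sum can again be regarded as a vector of $\mathcal H\otimes\ell^2$, and by (9) its $*$-norm is at most $K(n+1)^p$. Theorem 3 therefore gives operators $\alpha^t_i\in\mathcal A(O_t)$ with $\|\alpha_i^t\|\le\exp(M_t^\kappa)$ and, for all values of the indices,
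$$
\|(\alpha^t_i-T^t_i)\,T^{t-1}_{i_{t-1}}\cdots T^1_{i_1}\Psi\|\le K(n+1)^pe^{-M_t}.
$$

We have the telescoping identity
$$
\alpha^p_{i_p}\cdots\alpha^1_{i_1}\Psi-\xi(\mathbf i)=\sum_{t=1}^p\alpha^p_{i_p}\cdots\alpha^{t+1}_{i_{t+1}}\,(\alpha^t_{i_t}-T^t_{i_t})\,T^{t-1}_{i_{t-1}}\cdots T^1_{i_1}\Psi .
$$
For $t<p$, the product to the left of the bracket has norm at most $\exp(pM_{t+1}^\kappa)\le\exp(M_t/2)$. So the whole sum has norm at most $K(n+1)^pe^{-R/2}$, which tends to zero faster than any power of $1/n$.

For $u\in\{-1,1\}^n$ define
$$
\alpha_1(u)=\alpha^1_0+\frac1{\sqrt n}\sum_{i=1}^nu_i\alpha^1_i,\qquad
\alpha_t(u)=\alpha^t_0+\sum_{i=1}^nu_i\alpha^t_i\quad(t\ge2).
$$
Each has norm at most $Z=(n+1)\exp(n^{\varepsilon/2})$. The effects are
$$
A_t(u)=Z^{-2}\alpha_t(u)^*\alpha_t(u)\in\mathcal A(O_t).
$$
The algebras of different parties commute, so
$$
\Pr(C=1\mid u^1,\dots,u^p)=Z^{-2p}\|\Xi\|^2,\qquad\Xi=\alpha_p(u^p)\cdots\alpha_1(u^1)\Psi .
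$$

Expand $\Xi$ as a sum of $(n+1)^p$ terms, whose coefficients have modulus at most $1$. Write $w_i=u^1_i\cdots u^p_i$. By the telescoping bound and (11), for large $n$ and all settings,

$$
\|\Xi-\Xi_0\|\le2n^{-3},\qquad\text{where}\quad\Xi_0=\xi_0+\frac1{\sqrt n}\sum_{i=1}^nw_i\xi_i . \tag{13}
$$

Since $\|\Xi_0\|\le1+\sqrt n$, the numbers $\|\Xi\|^2$ and $\|\Xi_0\|^2$ differ by at most $n^{-2}$ for large $n$.

Now average over the coins. The $w_i$ are independent fair signs with sum $S$, so
$$
\mathbb E\|\Xi_0\|^2=\|\xi_0\|^2+\frac1n\sum_{i=1}^n\|\xi_i\|^2,\qquad
\mathbb E\bigl(S\|\Xi_0\|^2\bigr)=2\sqrt n\,Y .
$$
The first quantity lies in $[c_0^2,2]$, because $\|\xi_0\|\ge Y\ge c_0$. Using $|S|\le n$, we conclude that for large $n$
$$
\mathbb E(S\mid C=1)\ge\frac{2c_0\sqrt n-n^{-1}}{2+n^{-2}}\ge\frac{c_0}2\sqrt n,
\qquad
\Pr(C=1)\ge\frac{c_0^2-n^{-2}}{Z^{2p}}\ge\exp(-n^\varepsilon).\qquad\square
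$$

## 6. Loopholes

Although (5) mentions a conditional expectation, no runs need to be discarded. Take $L=c\sqrt n/2$ and write $\lambda=\exp(-n^\varepsilon)$. For large $n$, (5) gives
$$
\mathbb E\bigl((S-L)C\bigr)\ge\lambda,
$$
whereas the classical bound $2^\ell e^{-L-1}$ in (2) is at most $\lambda/4$. Reject the classical hypothesis when the average of $(S-L)C$ over all $N$ runs reaches $\lambda/2$. By Theorem 1 this test has level at most $\exp(-N\lambda^2/(32n^2))$, even against models with memory. By Hoeffding's inequality, independent repetitions of the quantum experiment fail to reject with at most the same probability.

Poor detectors do not matter either. Suppose that each click is independently registered with a fixed probability $\epsilon_0>0$. This leaves $\mathbb E(S\mid C=1)$ unchanged and adds only $p\log(1/\epsilon_0)$ to the right side of (1).

The violation can also be obtained with projective measurements. The left side of (2) is affine and ultraweakly continuous in each effect separately. The effects of a von Neumann algebra form a compact convex set in that topology, and its extreme points are the projections. So we can replace the effects by projections, one at a time, without decreasing the left side of (2).

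This is a statement about what the theory predicts, and it is not a practical design. The effects come from an existence proof, and I follow the usual convention that every effect in $\mathcal A(O)$ counts as a measurement in $O$. At distance $d$ the proof guarantees only a violation of size $\exp(-Kd^K)$.

## 7. The Energy Cost of Local Realism

Some condition on the state is necessary, since Buchholz (1974) showed that the free field has states which factorise between separated regions. Such states can be chosen with energy tails almost as light as (4) permits.

**Theorem 4.** *Consider the free scalar field of mass $m_0>0$ in three space dimensions. Let $O_1,O_2$ be the double cones over two balls $D_1,D_2$ at time zero with disjoint closures. For every $0<\sigma<1$ there is a density operator $\rho$ with $\operatorname{Tr}\rho\exp(H^\sigma)<\infty$ such that*
$$
\operatorname{Tr}\rho A_1A_2=(\operatorname{Tr}\rho A_1)(\operatorname{Tr}\rho A_2)\qquad\text{for all }A_t\in\mathcal A(O_t).
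$$
*In particular, $\rho$ violates no Bell inequality between these regions.*

*Proof.* We cancel the vacuum correlations by adding classical Gaussian noise.

Put $\omega=(m_0^2-\nabla^2)^{1/2}$. The algebra $\mathcal A(O_t)$ is generated by the Weyl operators $\exp(i\varphi(f_-)+i\pi(f_+))$, where $\varphi,\pi$ are the time-zero field and momentum and $f_\pm$ are real test functions supported in $D_t$. Their vacuum expectations are
$$\exp\bigl(-\tfrac14\langle f_-,\omega^{-1}f_-\rangle-\tfrac14\langle f_+,\omega f_+\rangle\bigr).$$
The kernels $v_\pm(x-x')$ of $\omega^{\pm1}/2$ are real analytic for $x\ne x'$.

Choose $\sigma<\sigma'<\tau<1$. Take real cutoff functions $\chi_1,\chi_2$ of Gevrey class $1/\tau$, with disjoint compact supports and with $\chi_t=1$ on $D_t$. Their Fourier transforms are bounded by $K\exp(-|q|^\tau/K)$. For $v=v_\pm$, the function $\chi_1(x)v(x-x')\chi_2(x')$ is in the same Gevrey class. Expand it in the real trigonometric basis $(e_j)_{j\in\mathbb Z^3}$ of a large cube:
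$$
\chi_1(x)v(x-x')\chi_2(x')=\sum_{j,l}a_{jl}\,e_j(x)e_l(x'),\qquad|a_{jl}|\le K\exp\bigl(-(|j|+|l|)^\tau/K\bigr).
$$
With independent standard normal variables $Z_{jl}$, define the random function
$$
W=\sum_{j,l}|a_{jl}|^{1/2}Z_{jl}\bigl(\chi_1e_j-\operatorname{sgn}(a_{jl})\,\chi_2e_l\bigr).
$$
For $x\in D_1$ and $x'\in D_2$, the covariance of $W(x)$ and $W(x')$ is $-v(x-x')$. Carry out this construction independently for $v_-$ and $v_+$, obtaining $W_-$ and $W_+$.

Let $\rho$ be the average of the coherent states in which $\varphi$ has mean $W_-$ and $\pi$ has mean $W_+$. It is a Gaussian state, and its covariances between $D_1$ and $D_2$ vanish. Hence it factorises on Weyl operators, and by ultraweak continuity in each factor it factorises on the two algebras.

It remains to bound the energy. The coherent state has one-particle amplitude $h=(\omega^{1/2}W_-+i\omega^{-1/2}W_+)/\sqrt2$. For $0<\theta\le1$ put
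$$\Gamma_\theta=\langle h,(\exp(\theta\omega^{\sigma'})-1)h\rangle.$$
The Fourier decay of the cutoffs gives
$$
\|\omega^{\pm1/2}\exp(\omega^{\sigma'}/2)\,\chi_te_j\|^2\le K\exp(K|j|^{\sigma'}).
$$
Since $\sigma'<\tau$, these bounds are summable against $|a_{jl}|$. So the series for $h$ converges almost surely, and $\mathbb E\Gamma_1<\infty$. By convexity $\Gamma_\theta\le\theta\Gamma_1$, so we can fix $\theta$ with $\mathbb E\Gamma_\theta<1/2$. Then $\Gamma_\theta$ is a nonnegative quadratic form in standard normal variables whose eigenvalues sum to less than $1/2$. It follows that $\mathbb E\exp\Gamma_\theta<\infty$.

In a coherent state the particle momenta $q_i$ form a Poisson process with intensity $|\hat h|^2$, and $H=\sum_i\omega(q_i)$. Since $H^{\sigma'}\le\sum_i\omega(q_i)^{\sigma'}$, the exponential formula for a Poisson process gives
$$\operatorname{Tr}\rho\exp(\theta H^{\sigma'})\le\mathbb E\exp\Gamma_\theta<\infty.$$
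As $\sigma<\sigma'$, this proves the theorem. $\square$

So the critical exponent in (4) is exactly $1$. I leave open the borderline case of states with $\operatorname{Tr}\rho\,e^{\theta H}<\infty$ for some $\theta>0$, and the related case of thermal equilibrium. In both, the functions used in the Appendix are only known to be analytic in strips, and the argument no longer gives a power of $M$ in the exponent of (12).

## Appendix: Proof of Theorem 3

We need a version of the two-constants theorem whose exponent does not deteriorate with the number of variables. It is an elementary case of the product property of relative extremal functions (Edigarian and Poletsky, 1997). Write $\mathbf 1=(1,\dots,1)$.

**Fact 6.** *Let $G$ be continuous on the product of $D$ closed upper half-planes, and analytic in the interior. Suppose that $|G|\le1$ everywhere, and that $|G|\le e^{-\Lambda}$ on $[-r',r']^D$, where $r'>0$ and $\Lambda\ge0$. Then for $z\in\mathbb R^D$ and $0<\theta\le1$,*
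$$
|G(z+i\theta\mathbf 1)|\le\exp\Bigl(-\frac{\Lambda\theta}{K(1+|z|^2)}\Bigr),
$$
*where $K$ depends only on $r'$.*

*Proof.* For each coordinate $l$, the harmonic measure of $[-r',r']$ seen from $z_l+i\theta$ is
$$
\frac1\pi\int_{-r'}^{r'}\frac{\theta\,dt}{(z_l-t)^2+\theta^2}\ \ge\ h:=\frac{\theta}{K(1+|z|^2)}.
$$
Let $\phi_l$ be a Möbius map of the unit disc onto the upper half-plane with $\phi_l(0)=z_l+i\theta$. The preimage of $[-r',r']$ is an arc of normalised length at least $h$. By composing each $\phi_l$ with a rotation, we can make all these arcs contain one common arc of normalised length $h$.

The function $G(\phi_1(\cdot),\dots,\phi_D(\cdot))$ is analytic and bounded by $1$ on the disc. Its boundary values on the common arc are bounded by $e^{-\Lambda}$. By the two-constants theorem, its modulus at the centre is at most $e^{-\Lambda h}$. $\square$

*Proof of Theorem 3.* Translations preserve $\|\cdot\|_*$. We may therefore assume that $O$ is centred at the origin, and that the $x_j$ are space–time vectors with $|x_j|\le2M$. We may also assume that $\|\Phi\|_*=1$.

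Suppose that no $\alpha$ satisfies (12). The set of vectors $\alpha\Phi$, with $\alpha\in\mathcal A(O)$ and $\|\alpha\|\le\exp(M^\kappa)$, is convex and invariant under multiplication by phases. Its distance from $T\Phi$ is at least $e^{-M}$. Let $\chi$ be the unit vector pointing to $T\Phi$ from the nearest point of its closure. For all such $\alpha$,

$$
|\langle\chi,\alpha\Phi\rangle|+e^{-M}\le\operatorname{Re}\langle\chi,T\Phi\rangle\le1. \tag{14}
$$

We will obtain a contradiction by showing that $|\langle\chi,T\Phi\rangle|<e^{-M}$.

Put $E=M^{\kappa/\nu}$. Then $\|\Phi-\Pi_E\Phi\|\le\exp(-M^\kappa)$ and, by the choice of $\kappa$, $M^\kappa/E=M^8$. Define
$$
F(y_1,\dots,y_m)=\langle\chi,Q(y_1)\cdots Q(y_m)\Pi_E\Phi\rangle .
$$
If all $|y_j|<r$, then $Q(y_1)\cdots Q(y_m)$ belongs to the unit ball of $\mathcal A(O)$. By (14), for large $M$,

$$
|F(y_1,\dots,y_m)|\le2\exp(-M^\kappa)\le\exp(-M^\kappa/2)\qquad\text{when all }|y_j|<r. \tag{15}
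$$

Choose a basis $e_0,\dots,e_s$ of space–time consisting of future timelike vectors with time component $1/2$. By Axiom 3, $0\le P\cdot e_l\le H$. Introduce linear coordinates $z\in\mathbb R^D$, $D=m(s+1)$, by
$$
y_j-y_{j-1}=\sum_{l=0}^sz_{jl}\,e_l,\qquad y_0=0 .
$$
In these coordinates,
$$
F(z)=\bigl\langle\chi,\;U(y_1)\,Q\,U(y_2-y_1)\,Q\cdots U(y_m-y_{m-1})\,Q\,U(-y_m)\Pi_E\Phi\bigr\rangle .
$$

Each factor $U(y_j-y_{j-1})=\prod_l\exp(iz_{jl}P\cdot e_l)$ extends to a contraction when all $\operatorname{Im}z_{jl}\ge0$. The extension is strongly continuous, and analytic in the interior. The vector $U(-y_m)\Pi_E\Phi$ is entire in $z$, and on the same set its norm is at most $\exp(E\sum_{j,l}\operatorname{Im}z_{jl})$. Therefore
$$
G(z)=\exp\Bigl(iE\sum_{j,l}z_{jl}\Bigr)F(z)
$$
is bounded by $1$ on the product of the closed upper half-planes. By (15), it satisfies the hypotheses of Fact 6 with $\Lambda=M^\kappa/2$ and with an $r'>0$ independent of $M$. Taking $\theta=1/E$ gives

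$$
|F(z+i\theta\mathbf 1)|\le e^D\exp\Bigl(-\frac{M^8}{K(1+|z|^2)}\Bigr),\qquad z\in\mathbb R^D. \tag{16}
$$

By the definition of a word,
$$
\langle\chi,T\Pi_E\Phi\rangle=\int_{\mathbb R^D}F(z)w(z)\,dz .
$$
Here $w(z)$ is a constant Jacobian times $\prod_jf_j(y_j-x_j)$, and each $f_j$ is $f$ or $\bar f$. Let $z^0$ be the coordinates of $(x_1,\dots,x_m)$, so that $|z^0|\le KM$. By (6), $w$ is entire, and it is bounded by $K\exp(-|\operatorname{Re}z-z^0|^{1/2}/K)$ when all imaginary parts lie in $[0,1]$.

The function $F$ is bounded by $e^D$ when all imaginary parts lie in $[0,\theta]$. So Cauchy's theorem allows us to move the integral to $\mathbb R^D+i\theta\mathbf 1$. With (16),
$$
|\langle\chi,T\Pi_E\Phi\rangle|\le K\int_{\mathbb R^D}\exp\Bigl(-\frac{M^8}{K(1+|z|^2)}-\frac{|z-z^0|^{1/2}}K\Bigr)dz .
$$
The part of the integral with $|z|\le M^3$ is at most $K\exp(-M^2/K)$. On the remainder we have $|z-z^0|\ge M^3/2$ for large $M$, so that part is at most $K\exp(-M^{3/2}/K)$. Altogether,
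$$
|\langle\chi,T\Phi\rangle|\le\exp(-M^\kappa)+K\exp(-M^{3/2}/K).
$$
The constants depend on $m$, but not on $M$, $\Phi$, $\chi$ or the positions. The right side is thus less than $e^{-M}$ for all $M$ beyond some $M_0$, contradicting (14). $\square$

## References

*All Distillable States are Multi-Copy Bell Nonlocal* (2026). Preprint, arXiv:2612.24527.

Araki, H. and Haag, R. (1967). Collision cross sections in terms of local observables. *Comm. Math. Phys.* **4** 77–91.

Bell, J. S. (1964). On the Einstein Podolsky Rosen paradox. *Physics* **1** 195–200.

Buchholz, D. (1974). Product states for local algebras. *Comm. Math. Phys.* **36** 287–304.

Buchholz, D. (1990). Harmonic analysis of local operators. *Comm. Math. Phys.* **129** 631–641.

Buhrman, H., Høyer, P., Massar, S. and Röhrig, H. (2003). Combinatorics and quantum nonlocality. *Phys. Rev. Lett.* **91** 047903.

Edigarian, A. and Poletsky, E. A. (1997). Product property of the relative extremal function. *Bull. Polish Acad. Sci. Math.* **45** 331–335.

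Gill, R. D. (2003). Time, finite statistics, and Bell's fifth position. arXiv:quant-ph/0301059.

Gill, R. D. (2014). Statistics, causality and Bell's theorem. *Statist. Sci.* **29** 512–528.

Girish, U., Raz, R. and Tal, A. (2022). Quantum versus randomized communication complexity, with efficient players. *Comput. Complexity* **31** 17.

Haag, R. (1996). *Local Quantum Physics*, 2nd ed. Springer, Berlin.

Halvorson, H. and Clifton, R. (2000). Generic Bell correlation between arbitrary local algebras in quantum field theory. *J. Math. Phys.* **41** 1711–1717.

Hensen, B. et al. (2015). Loophole-free Bell inequality violation using electron spins separated by 1.3 kilometres. *Nature* **526** 682–686.

Hirsch, F., Quintino, M. T., Bowles, J. and Brunner, N. (2013). Genuine hidden quantum nonlocality. *Phys. Rev. Lett.* **111** 160402.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

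Krüger, O. and Werner, R. F. (2005). Some open problems in quantum information theory. arXiv:quant-ph/0504166.

Landau, L. J. (1987). On the non-classical structure of the vacuum. *Phys. Lett. A* **123** 115–118.

Laplante, S., Laurière, M., Nolin, A., Roland, J. and Senno, G. (2018). Robust Bell inequalities from communication complexity. *Quantum* **2** 72.

Massar, S. (2002). Nonlocality, closing the detection loophole, and communication complexity. *Phys. Rev. A* **65** 032121.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge Univ. Press.

Popescu, S. (1995). Bell's inequalities and density matrices: Revealing "hidden" nonlocality. *Phys. Rev. Lett.* **74** 2619–2622.

Reeh, H. and Schlieder, S. (1961). Bemerkungen zur Unitäräquivalenz von Lorentzinvarianten Feldern. *Nuovo Cimento* **22** 1051–1068.

Reznik, B., Retzker, A. and Silman, J. (2005). Violating Bell's inequalities in vacuum. *Phys. Rev. A* **71** 042104.

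Summers, S. J. and Werner, R. F. (1987). Maximal violation of Bell's inequalities is generic in quantum field theory. *Comm. Math. Phys.* **110** 247–259.

Summers, S. J. and Werner, R. F. (1995). On Bell's inequalities and algebraic invariants. *Lett. Math. Phys.* **33** 321–334.

Svetlichny, G. (1987). Distinguishing three-body from two-body nonseparability by a Bell-type inequality. *Phys. Rev. D* **35** 3066–3069.

Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica* **16** 243–258.

Verch, R. and Werner, R. F. (2005). Distillability and positivity of partial transposes in general quantum field systems. *Rev. Math. Phys.* **17** 545–576.

Werner, R. F. (1989). Quantum states with Einstein–Podolsky–Rosen correlations admitting a hidden-variable model. *Phys. Rev. A* **40** 4277–4281.
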